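# The Price of a Fixed Quiz: Tight Adaptivity Gaps for Cascade Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade model of Tang and Yuan, a customer goes through a quiz one question at a time. She may answer, decline or leave, and the utility of her answers is monotone and submodular. Tang and Yuan favor fixed lists for their simplicity, and approximate the best list within $(1-1/e-\epsilon)/4$. We ask how much a fixed list loses against the best *branching* quiz.

Suppose first that every question has unlimited independent copies. With no limit on length, the adaptivity gap is exactly $1/\rho\approx1.484$, where $\rho$ is defined by a differential equation. With a length limit $b$, the gap tends to $e/(e-1)\approx1.582$ as $b\to\infty$. Both results allow arbitrary exit probabilities and arbitrary correlation between answering and leaving.

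For finite pools, under a one-sided condition on this correlation, we compute a list worth $1-1/e-o(1)$ of the best branching quiz. This ratio is optimal. Finally, we show that the constant $1/\rho$ fails for finite pools.

## 1. Introduction

An online quiz collects information from a customer who is free to walk away. Tang and Yuan (2019) model it as a cascade in which each question has its own probabilities of being answered and of ending the session. Their solution is a list fixed in advance. Quiz software also permits branching, where the next question depends on earlier responses. If a customer declines to give her income, for example, the quiz can try a proxy for it. A branching quiz may need an exponentially large decision tree, so a designer wants to know how much branching can gain.

The worst-case ratio between the best branching quiz and the best list is the *adaptivity gap*. When customers never leave, it is $e/(e-1)$ (Asadpour and Nazerzadeh 2016). Their proof selects questions independently, with the frequencies of the optimal policy. This fails in a cascade, because a sensitive question from one branch can cut off the questions of all other branches. The general argument of Bradac et al. (2019) still applies, but gives only 2. Three features of the model determine our results.

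**Cardinality Constraint.** The quiz may be limited to $b$ questions, or only by the customer's patience.

**Depth of the Pool.** A pool is *deep* if each question has unlimited independent copies. This models a large bank of interchangeable questions, or repeated exposures of an advertisement. In a *finite* pool each question can be shown once.

**User Behavior.** Answering and leaving may be correlated, and a single question may end the session with any probability.

### 1.1. Summary of Contributions

| Pool | Length limit | Adaptivity gap | Theorem |
|---|---|---|---|
| any | any | at most $2$ | 1 |
| finite, Condition A | $b\to\infty$ | tends to $e/(e-1)$ | 2 |
| deep | none | exactly $1/\rho\approx1.484$ | 3, 4 |
| deep | $b\to\infty$ | tends to $e/(e-1)$ | 5 |
| finite, Condition A | none | in $(1/\rho,\ e/(e-1)]$ | 2, 6 |

Condition A (Section 5) limits how much an answer can raise the chance of continuing. It holds if leaving is independent of answering, or if answering makes leaving more likely.

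There are two main techniques. The first is a rounding scheme that merges the branches of a policy into one list and loses nothing to the cascade. The second is a greedy rule that draws each question from the equilibrium of a "who goes first" game. It attains $\rho$, while ordinary greedy can fall to $1/2$. All proofs are in the appendix.

## 2. Literature Review

### 2.1. Cascade Models

Craswell et al. (2008) proposed the cascade model, and Kempe and Mahdian (2008) optimized additive utilities in it. Tang and Yuan (2019) introduced submodular utilities. They obtained ratio $(1-1/e-\epsilon)/4$ against the best list and showed that beating $1-1/e$ is NP-hard. Tang and Yuan (2021) gave an adaptive $0.12$-approximation with no length limit. That model has state-independent exits, and it allows some correlation across questions, which ours does not. Asadpour et al. (2023) obtained $1-1/e$ for ranking when patience does not depend on the items shown.

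### 2.2. Adaptivity Gaps

Asadpour and Nazerzadeh (2016) proved the gap $e/(e-1)$ under matroid constraints. For prefix-closed constraints, Gupta et al. (2017) proved 3 and Bradac et al. (2019) proved the tight bound 2. Theorem 1 adapts the latter proof. Section 5 uses the continuous greedy algorithm of Calinescu et al. (2011). Ordering items by random times drawn from a time-indexed relaxation is a standard scheduling idea (Schulz and Skutella 2002).

### 2.3. Random Budgets

Rubinstein and Zhao (2022) showed that greedy is optimal under a random cardinality budget and can beat $1-1/e$. Feige et al. (2004) and Streeter and Golovin (2008) compare greedy with the optimum across time scales. Section 6 uses this idea, and its lower bound stacks scaled copies of a hard instance, as in Feige et al. and Rubinstein and Zhao. Equilibria of skew-symmetric comparison games are known as maximal lotteries (Fishburn 1984).

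## 3. Preliminaries and Problem Formulation

### 3.1. Preliminaries

**Utility of Answered Questions.** There is a set $\Omega$ of $n$ questions. If $q$ is answered, its answer $\xi_q$ is drawn from an explicitly given distribution on a finite set. These sets are disjoint. The utility $g$ is a monotone submodular function on sets of answers, with $g(\emptyset)=0$, given by a value oracle. We write $g(a\mid X)=g(X\cup\{a\})-g(X)$, and similarly for sets. The model of Tang and Yuan (2019) has one possible answer per question.

**Question Scanning Process.** A customer who reads $q$ answers it with probability $p_q>0$ and then continues with probability $c_q^+$. She declines it with probability $p_q^-$ and then continues with probability $c_q^-$. Otherwise she exits. The value $\xi_q$ is independent of these decisions. Different questions, and different copies of a question, behave independently. We use the following notation and often drop the subscript.

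| Notation | Description |
|---|---|
| $c_q=p_qc_q^++p_q^-c_q^-$ | probability of continuing |
| $h_q=1-c_q$ | probability of exiting |
| $w_q=-\ln c_q$ | duration of $q$, possibly $\infty$ |
| $r_q$, $x_q$ | probability of an answer given continuation, and given exit |
| $k_q=c_qr_q/h_q$ | defined when $h_q>0$ |
| $\nu_q(\ell)=\min\{\max\{\ell,0\},w_q\}$ | time spent on $q$, $\ell$ units after its start |

Probabilities conditioned on null events are set to zero. When $h>0$,
$$p=cr+hx=(k+x)h,\qquad \int_0^\infty e^{-\ell}\nu(\ell)\,d\ell=h,\qquad c\,\nu\le h .$$
In a deep pool we assume $h_q>0$ for all $q$.

### 3.2. Problem Formulation

A *policy* chooses each question from the responses so far and has finite depth. A *list* is a policy that ignores the responses. Let $f(\pi)$ be the expected utility of $\pi$. The benchmark, for $b\in\{1,2,\dots,\infty\}$, is

> **P1:** $\mathrm{OPT}=\sup f(\pi)$ over policies that show at most $b$ questions.

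The adaptivity gap of a class of instances is the supremum of OPT divided by the best value of a feasible list.

The *surviving run* $q_1,q_2,\dots$ of a policy is generated as follows. At step $i$, draw an answer $\xi_i$ for $q_i$ and an independent uniform $U_i\in[0,1)$. Report $\xi_i$ to the policy if $U_i<r_{q_i}$, and report a decline otherwise. The run ends when the policy stops or when $c_{q_i}=0$.

Question $q_i$ *starts* at time $\sigma_i=\sum_{j<i}w_{q_j}$. Let $\mu_i$ be the expected marginal utility of $\xi_i$ given the answers reported before it. Summing marginal gains gives
$$f(\pi)=\mathbb E\sum_i e^{-\sigma_i}\,p_{q_i}\,\mu_i. \tag{1}$$

**Definition 1.** A *profile* for $q$ is a function $\phi_q:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0)$, is at most $r_q$ on $[w_q,\infty)$, and satisfies $\int_0^\infty e^{-\ell}\phi_q(\ell)\,d\ell=p_q$.

Given profiles and a policy, define
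$$Y(s)=\{\xi_i:U_i<\phi_{q_i}(s-\sigma_i)\},\quad V(s)=\mathbb E\,g(Y(s)),\quad y_q(s)=\mathbb E\sum_{i:q_i=q}\phi_q(s-\sigma_i).$$

**Lemma 1.** (a) $\int_0^\infty e^{-s}V(s)\,ds\ge f(\pi)$.

(b) For any random set $X$ of answers, with each $\xi_q$ drawn independently of $X$,
$$V(s)\le \mathbb E\,g(X)+\sum_q y_q(s)\,\mathbb E\,g(\xi_q\mid X).$$

### 3.3. Connection to Assortment Optimization

Following Tang and Yuan, one may read questions as products and answers as additions to a consideration set. When revenue is monotone and submodular, our results bound the gain from re-ranking products while the customer browses.

## 4. Warming Up: A Factor of Two

The simplest list is a surviving run of the policy, simulated in advance.

**Theorem 1.** For every instance and every policy $\pi$, a random surviving run $Q$ of $\pi$ satisfies $\mathbb E f(Q)\ge f(\pi)/2$.

This list commits to one branch. To do better we mix the branches.

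## 5. Finite Pools under a Cardinality Constraint

Let $\mathcal M(c)=(1-c)/\ln(1/c)$, extended continuously to $[0,1]$. This is the logarithmic mean of $c$ and $1$, so $\mathcal M(c)\ge\sqrt c\ge c$.

**Condition A.** For every $q$, $c_q^+\le\mathcal M(c_q)$. For $0<c_q<1$ this is equivalent to $p_q\ge k_qw_q$.

For a general instance, let $\chi$ be the minimum of $1$ and all the ratios $\mathcal M(c_q)/c_q^+$ with $c_q^+>0$. Thus $\chi=1$ under Condition A, and $\chi\ge\min_q\sqrt{c_q}$ always.

### 5.1. Algorithm Design

**Lemma 2.** At the cost of a factor $\chi(1-\epsilon)^2$, we may assume Condition A, $h_q\ge\epsilon/n$, and $c_q\in\{0\}\cup[\epsilon,1)$ for all $q$.

Put $z(\ell)=k(e^{\nu(\ell)}-1)$. This function is nondecreasing, at most $r$, and equal to $r$ for $\ell\ge w$. By Condition A,
$$\int_0^we^{-\ell}z\,d\ell=k(w-h)\le xh,$$
where the integral is zero if $c=0$. Hence some $\alpha\in[0,x]$ makes
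$$\phi=z+\alpha(1-z)\ \text{ on }[0,w),\qquad \phi=r\ \text{ on }[w,\infty) \tag{2}$$
satisfy $\int_0^we^{-\ell}\phi\,d\ell=xh$. This $\phi$ is a profile, and $\phi\ge z$.

For $y\in[0,1]^\Omega$, let $G(y)$ be the expected utility when each $q$ is answered independently with probability $y_q$. Set $M=2n^2/\epsilon$, $L=\lceil\ln(M/\epsilon)\rceil$ and $\eta=1/\lceil3nM/\epsilon\rceil$. For $\sigma$ on the grid $\{0,\eta,\dots,L\}$, the variable $a_{q\sigma}$ stands for the probability that $q$ starts at $\sigma$. Define
$$y^a_q(s)=\sum_\sigma a_{q\sigma}\phi_q(s-\sigma),\qquad N_q^a(s)=\sum_\sigma a_{q\sigma}\nu_q(s-\sigma).$$

> **P2:** Maximize $\Gamma(a)=\int_0^Le^{-s}G(y^a(s))\,ds$ over $a\ge0$, subject to
>
> (C1) $\sum_\sigma a_{q\sigma}\le1$ for all $q$;
>
> (C2) $\sum_{q,\sigma}a_{q\sigma}\le b$;
>
> (C3) $\sum_qN^a_q(s)\le s$ at every grid point $s$.

**Algorithm 1.**

1. Apply Lemma 2 and solve P2 by continuous greedy, obtaining $a$.
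2. If $b<n$, multiply $a$ by $1-\gamma$, where $\gamma=\sqrt{(\ln b)/b}$.
3. Draw independent times $T_q\in[0,\infty]$ with $\Pr[T_q\le s]=(1-e^{-N^a_q(s)})/h_q$.
4. Sort the questions with $T_q\le L$ by time and return the first $b$.

Step 3 is well defined because $N_q^a\le w_q$. Under this law, $q$ causes no exit before time $s$ with probability exactly $e^{-N^a_q(s)}$. So (C3) controls the customer's survival even when single questions are very risky.

### 5.2. Performance Analysis

**Lemma 3.** In time polynomial in the input size and $1/\epsilon$, continuous greedy finds a feasible $a$ with $\mathbb E\,\Gamma(a)\ge(1-1/e-O(\epsilon))\mathrm{OPT}$.

**Lemma 4.** Let $a$ satisfy (C1) and (C3). The sorted list in Step 4 has expected value at least $e^{-\eta}\Gamma(a)$. If $\sum a_{q\sigma}\le(1-\gamma)b$, its first $b$ questions have expected value at least $e^{-\eta}(1-e^{-\gamma^2b/2})\Gamma(a)$.

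**Theorem 2.** For every finite pool and $b\ge3$, one can compute, in time polynomial in the input size and $1/\epsilon$, a random list $Q$ of length at most $b$ with
$$\mathbb E f(Q)\ge\chi\Big(1-\frac1e-\epsilon\Big)\Big(1-2\sqrt{\frac{\ln b}{b}}\Big)\mathrm{OPT}.$$
The factor involving $b$ is absent if $b\ge n$. Under Condition A, the adaptivity gap tends to $e/(e-1)$ as $b\to\infty$.

By the hardness result of Tang and Yuan, no polynomial algorithm beats $1-1/e$ even against the best list, unless P = NP.

## 6. Deep Pools without a Cardinality Constraint

We first define the constant.

**Lemma 5.** Exactly one differentiable function $\delta:[0,\infty)\to(0,1]$ satisfies
$$\delta'(s)=\delta(s)-\frac{s}{s+\delta(s)}.$$
It has $\delta\ge1/3$ everywhere and $\delta(0)\le1/2$.

Put
$$\rho=\frac1{1+\delta(0)},\qquad\theta(s)=\frac{s}{s+\delta(s)},\qquad t(s)=\int_0^s\theta .$$
Lemma 5 gives $2/3\le\rho\le3/4$. Numerical integration gives $\delta(0)\approx0.484$ and $\rho\approx0.674$. No proof uses these decimals.

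The differential equation implies $(\ln(1+s+\delta))'=1-\theta$. Hence $e^{-t}=\rho e^{-s}(1+s+\delta)$, and
$$\theta(s)\,e^{-t(s)}=\rho\,e^{-s}\,(s+\theta(s)). \tag{3}$$

### 6.1. Algorithm Design

For a multiset $S$ of questions, let $R(S)$ be the set of answers obtained when each copy of $q$ is answered independently with probability $r_q$. With fresh independent answers $\xi_i$ and $\xi'_j$, define
$$F(S)=\mathbb E\,g(R(S)),\qquad m_i(S)=\mathbb E\,g(\xi_i\mid R(S)),$$
$$\kappa_{ij}(S)=m_i(S)-\mathbb E\,g(\xi_i\mid R(S)\cup\{\xi_j'\}).$$
The overlap $\kappa_{ij}$ is symmetric and nonnegative. The *index* of $i$ is its gain per unit of exit risk, $I_i=p_im_i/h_i=(k_i+x_i)m_i$.

Choosing the largest index is not enough. Suppose two questions reveal the same attribute. The first is always answered and ends the quiz. The second has a tiny $p$ and a slightly smaller $h$. Greedy repeats the second and earns about $1/2$, although the first earns $1$.

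We therefore compare questions in pairs, using
$$A_{ij}(S,s)=I_i-I_j+\theta(s)\,\kappa_{ij}\,(x_ik_j-x_jk_i).$$
If $\theta$ were $1$, then $h_ih_jA_{ij}$ would be exactly the advantage of the order $(i,j)$ over $(j,i)$. The matrix $A$ is skew-symmetric. By the minimax theorem some probability vector $u$ satisfies $Au\le0$, and linear programming finds it.

**Algorithm 2.**

1. Start with an empty list and a clock at $s=0$.
2. Let $S$ be the multiset in the current list, and choose $u$ with $A(S,s)u\le0$.
3. As the clock runs, append a copy of $i$ at rate $\theta(s)u_i/h_i$, updating $u$.
4. Stop at a large time $L$ and return the list.

The algorithm runs before any customer arrives and sees no responses.

### 6.2. Performance Analysis

The analysis uses a second family of profiles.

**Lemma 6.** There are profiles with the following property. For any policy, put $N_q(s)=\mathbb E\sum_{i:q_i=q}\nu_q(s-\sigma_i)$. Then $\sum_qN_q(s)\le s$, and there are continuous, piecewise smooth functions $B_q$, with $B_q(0)=0$ and $e^{-s}B_q(s)\to0$, such that
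$$y_q\ge k_qN_q,\qquad B_q\le x_qN_q,\qquad y_q+B_q-B_q'=(k_q+x_q)N_q. \tag{4}$$

Write $\bar I=\sum_iu_iI_i$. Define a potential $\Phi$ and a generator $\mathcal L$ by
$$\Phi(s,S)=F(S)-\sum_jB_j(s)m_j(S),\qquad (\mathcal L\Psi)(S)=\theta\sum_iu_i\frac{c_i}{h_i}\big(\Psi(S+i)-\Psi(S)\big).$$

**Lemma 7.** If every entry of $A(S,s)u$ is at most $\epsilon'$, where $\epsilon'\ge0$, then
$$V(s)-\Phi+\partial_s\Phi+\mathcal L\Phi\le(s+\theta)\bar I+s\epsilon'.$$

**Theorem 3.** For every deep pool with $b=\infty$, Algorithm 2 can be implemented so that $\mathbb E f(Q)\ge(\rho-\epsilon)\mathrm{OPT}$. Its expected running time is polynomial in the input size, $1/\epsilon$ and $1/\min_qh_q$.

**Theorem 4.** For every $\epsilon>0$ there is a deep pool in which every list has value at most $(\rho+\epsilon)\mathrm{OPT}$. Hence the adaptivity gap of deep pools without a length limit is exactly $1/\rho$.

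In this instance all questions have the same tiny exit probability, independent of answering. Thus large, unequal and answer-dependent exit probabilities do not increase the worst-case gap.

## 7. Extensions

### 7.1. Extension 1: Deep Pools with a Cardinality Constraint

For deep pools, the limit $e/(e-1)$ does not require Condition A.

**Theorem 5.** For every deep pool, $b\ge3$ and feasible policy $\pi$, some list of length at most $b$ has value at least $(1-1/e)\big(1-2\sqrt{(\ln b)/b}\big)f(\pi)$. The adaptivity gap tends to $e/(e-1)$ as $b\to\infty$.

### 7.2. Extension 2: Scarce Questions

Theorem 3 is false for finite pools. A limited supply of questions can hurt a list without hurting the best policy.

**Theorem 6.** The adaptivity gap of finite pools without a length limit is strictly greater than $1/\rho$. This holds even for coverage utilities and a common exit probability that is independent of answering.

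## 8. Conclusion

We determined the value of branching for deep pools, exactly without a length limit and asymptotically with one. Three questions remain open: the exact gap for fixed $b$, whether $\chi$ can be removed from Theorem 2, and the exact gap for finite pools without a length limit.

## Appendix

Identities involving derivatives hold almost everywhere. We use the standard fact that $\nabla G$ is nonnegative and coordinatewise nonincreasing. In particular, $G$ is concave along nonnegative directions.

### Proof of Lemma 1

(a) Expand $g(Y(s))$ in marginal gains, in the order of the run. If step $i$ contributes, then $s\ge\sigma_i$. Every earlier step $j$ then has $\phi_{q_j}(s-\sigma_j)\le r_{q_j}$, so the earlier members of $Y(s)$ were all reported to the policy. Given the past, $U_i$ and $\xi_i$ are fresh and independent. Submodularity gives
$$V(s)\ge\mathbb E\sum_i\phi_{q_i}(s-\sigma_i)\mu_i.$$
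Integrate against $e^{-s}$ and use (1).

(b) Take $X$ independent of the run. Then
$$g(Y(s))\le g(X)+\sum_i\mathbf 1[U_i<\phi_{q_i}(s-\sigma_i)]\,g(\xi_i\mid X).$$
Both $q_i$ and $\sigma_i$ are determined before $(U_i,\xi_i)$ is drawn. Taking expectations proves the claim. ∎

### Proof of Theorem 1

Let two customers see the questions that $\pi$ chooses from the first customer's responses. They share every decision to continue or exit. Given that decision, they respond independently.

Let $Y_i,Y_i'$ be their answer sets at step $i$, and let $H_i$ be the union of all earlier answers of both. Then
$$g\Big(\bigcup_i Y_i\Big)\le\sum_i\big[g(Y_i\mid H_i)+g(Y_i'\mid H_i)\big].$$
The two terms have the same expectation, and the second is at most $g(Y_i'\mid\bigcup_{j<i}Y_j')$. So $f(\pi)\le2\,\mathbb E\,g(\bigcup_i Y_i')$. The questions shown form a prefix of a surviving run, which can be drawn in advance. The second customer is an ordinary customer facing that list. ∎

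### Proof of Lemma 2

By (1), values depend only on the parameters $(c,r,p)$. We make three changes in turn.

First, for $0<c<1$, replace $p$ by $\max\{p,kw\}$. This is a valid instance because $kw\le r$, and it satisfies Condition A. Since $p/(kw)=\mathcal M(c)/c^+$, every value is multiplied by a factor in $[1,1/\chi]$.

Second, multiply each $c$ by $1-\epsilon/n$, by adding an independent chance of exit. Every value is multiplied by a factor in $[1-\epsilon,1]$. Condition A persists because $cw/h$ is increasing in $c$.

Third, replace each $c<\epsilon$ by $0$. No value increases. In (1) we lose only the terms after the first such question. By submodularity their conditional expectation is at most $\epsilon\,\mathrm{OPT}$. ∎

### Proof of Lemma 3

We have $\phi_q\le r_q+x_q\le2np_q/\epsilon$ and $p_q\mathbb E\,g(\{\xi_q\})\le\mathrm{OPT}$. Hence
$$\sum_q(\sup\phi_q)\,\mathbb E\,g(\{\xi_q\})\le M\cdot\mathrm{OPT}. \tag{5}$$
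Round the start times of an optimal policy up to multiples of $\eta$. Let $a^*_{q\sigma}$ be the probability that $q$ has rounded start $\sigma\le L$. Then $a^*$ is feasible for P2.

Define $\hat Y(s)$ as $Y(s)$, using the rounded starts. By (2), each set $\{\ell:U_i<\phi(\ell)\}$ is a union of intervals with at most three finite endpoints. So $\hat Y(s)\ne Y(s)$ on a set of times of measure at most $3n\eta$. Moreover, $\sup_sg(Y(s))$ has expectation at most the left side of (5). Lemma 1(a) therefore gives
$$\int_0^Le^{-s}\,\mathbb E\,g(\hat Y(s))\,ds\ge\big(1-3n\eta M-e^{-L}M\big)\mathrm{OPT}\ge(1-2\epsilon)\mathrm{OPT}.$$

The proof of Lemma 1(b) applies to $\hat Y$. Take $X$ to be the random set defining $G(y^a(s))$, for which $\mathbb E\,g(\xi_q\mid X)\le\partial_qG(y^a(s))$. Integrating gives, for every feasible $a$,
$$\langle\nabla\Gamma(a),a^*\rangle\ge(1-2\epsilon)\mathrm{OPT}-\Gamma(a).$$

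Start from $a=0$ and take $K=\lceil nM/\epsilon\rceil$ steps. Each step adds $d/K$, where $d$ is a feasible point maximizing the inner product with the estimated gradient.

To estimate a partial derivative, average exactly over $\xi_q$ and sample the time and the other answers. By (5), the samples lie in $[0,M\cdot\mathrm{OPT}]$. By Hoeffding's inequality, polynomially many samples give error at most $\epsilon\,\mathrm{OPT}/n$ in all estimates, with probability at least $1-\epsilon$. Since feasible points have total mass at most $n$, the chosen direction loses at most $2\epsilon\,\mathrm{OPT}$.

Finally, $|\partial_i\partial_jG|\le\mathbb E\,g(\{\xi_j\})$, so the second-order error of a step is at most $nM\cdot\mathrm{OPT}/K^2$. Each step thus gains at least $((1-5\epsilon)\mathrm{OPT}-\Gamma(a))/K$. Solving this recurrence proves the lemma. ∎

### Proof of Lemma 4

We drop the superscript $a$. Draw each question's response in advance. With probability $e^{-N_q(s)}$, question $q$ does not both precede $s$ and cause an exit. Conditional on this event, it precedes $s$ and is answered with probability
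$$\zeta_q(s)=k_q\big(e^{N_q(s)}-1\big).$$
Put $D_q(s)=\partial_qG(\zeta(s))$, which is nonnegative and nonincreasing. The density of $T_q$ is $e^{-N_q}N_q'/h_q$. By independence, the sorted list has expected value
$$\int_0^Le^{-\sum_jN_j(s)}\sum_q(k_q+x_q)N_q'D_q\,ds\ \ge\ e^{-\eta}\int_0^Le^{-s}\sum_q(k_q+x_q)N_q'D_q\,ds, \tag{6}$$
where we used (C3). We show that the last integral is at least $\Gamma(a)$.

For one question, define
$$Z(\ell)=e^{\ell}\int_0^\ell e^{-v}\big((k+x)\nu'(v)-\phi(v)\big)\,dv,$$
with $Z=0$ for $\ell<0$. For $\ell\ge w$ we have $Z=r=z$. For $0\le\ell<w$,
$$Z-z=e^\ell\int_0^\ell e^{-v}(x-\phi)\,dv\ge0,$$
because $\phi$ is nondecreasing on $[0,w)$ and the integral vanishes at $w$.

Put $\bar Z_q(s)=\sum_\sigma a_{q\sigma}Z_q(s-\sigma)$. Then
$$\bar Z_q'-\bar Z_q+y_q=(k_q+x_q)N_q'. \tag{7}$$
Convexity and (C1) give $\zeta_q(s)\le\sum_\sigma a_{q\sigma}z_q(s-\sigma)$. Hence $\zeta\le\bar Z$ and $\zeta\le y$.

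Since $y\ge\zeta$, we have $G(y)\le G(\zeta)+\langle y-\zeta,D\rangle$. Integration by parts gives $\int_0^Le^{-s}G(\zeta)\,ds\le\int_0^Le^{-s}\langle\zeta',D\rangle\,ds$. Therefore
$$\Gamma(a)\le\int_0^Le^{-s}\langle\zeta'-\zeta+y,\,D\rangle\,ds.$$
By (7), the last integral in (6) minus this bound equals
$$\sum_q\int_0^L\big(e^{-s}(\bar Z_q-\zeta_q)\big)'D_q\,ds.$$
The function $e^{-s}(\bar Z_q-\zeta_q)$ is nonnegative and starts at zero. Since $D_q$ is nonnegative and nonincreasing, integration by parts shows that each term is nonnegative. This proves the first claim.

For the second, condition on $T_q=s$ and on no earlier exit. The other questions precede $q$ independently, with probabilities
$$(c_j/h_j)(e^{N_j(s)}-1)\le\sum_\sigma a_{j\sigma}.$$
These sum to at most $(1-\gamma)b$. By Chernoff's bound, fewer than $b$ questions precede $q$ with probability at least $1-e^{-\gamma^2b/2}$.

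The indicator of this event and the expected marginal utility of $q$ are both nonincreasing in the set of predecessors. By Harris's inequality, two nonincreasing functions of independent variables are nonnegatively correlated. So each term in (6) keeps at least this fraction of its value. ∎

### Proof of Theorem 2

Concavity gives $\Gamma((1-\gamma)a)\ge(1-\gamma)\Gamma(a)$. Also $e^{-\gamma^2b/2}=b^{-1/2}\le\gamma$ for $b\ge3$. Combine Lemmas 2–4 and rescale $\epsilon$. Computing logarithms and exponentials to polynomially many bits adds negligible error.

For the lower bound we use the example of Asadpour and Nazerzadeh. Take $K=\lfloor\sqrt b\rfloor$ unit-weight attributes, each covered by its own $b$ questions with $p=K/b$. Exits have probability $b^{-2}$, independently of answers, so Condition A holds.

By concavity, a list earns at most $K(1-(1-p)^{b/K})=(1-1/e+o(1))K$. A policy that stays with each attribute until it is revealed earns at least
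$$(1-1/b)\,\mathbb E\min\{K,\mathrm{Bin}(b,p)\}=(1-o(1))K. \qquad ∎$$

### Proof of Lemma 5

Let $E(s,d)=d-s/(s+d)$. Since $\partial_dE\ge1$, two distinct positive solutions separate exponentially. So at most one is bounded.

Put $\tau=(\sqrt5-1)/2$ and
$$\underline\delta=\frac{s+1/2}{s+3/2},\qquad\overline\delta=\frac{s+\tau}{s+2\tau}.$$
Then $1/3\le\underline\delta<\overline\delta<1$. Direct expansion gives
$$\underline\delta'-E(s,\underline\delta)=\frac{\frac32s^2+3s+\frac18}{(s+\frac32)^2(s^2+\frac52s+\frac12)}>0,$$
$$E(s,\overline\delta)-\overline\delta'=\frac{\tau^2(s-\tau^2)^2(s+1/\tau)}{(s+2\tau)^2(s^2+(2\tau+1)s+\tau)}\ge0.$$
By comparison, the solution run backward from $(T,\overline\delta(T))$ stays between the two barriers on $[0,T]$. These solutions are uniformly Lipschitz. As $T\to\infty$, a subsequence converges locally uniformly to a solution between the barriers. ∎

### Proof of Lemma 6

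For $\ell\ge0$, set
$$\phi=\begin{cases}x+(r-x)\,c\nu/h,& x\le r,\\ x\,\mathbf 1[\ell<w]+r\,\mathbf 1[\ell\ge w],&x>r.\end{cases}$$
Both are profiles, since $0\le c\nu/h\le1$ and $\int_0^\infty e^{-\ell}(c\nu/h)\,d\ell=c$.

Let $\psi=\phi-k\nu$. In the first case $\psi=x(1-c\nu/h)$. In the second case $k\nu\le r<x$. So in both cases $\psi\ge0$ everywhere and $\psi\le x$ on $[0,w)$. Also $\int_0^\infty e^{-\ell}\psi\,d\ell=p-kh=xh$.

Define
$$\beta(\ell)=e^\ell\int_0^\ell e^{-v}\big(\phi-(k+x)\nu\big)\,dv,$$
with $\beta=0$ for $\ell<0$. Then $\phi+\beta-\beta'=(k+x)\nu$ and $e^{-\ell}\beta\to p-(k+x)h=0$. Differentiation verifies that
$$e^{-\ell}(x\nu-\beta)=\int_0^\ell e^{-v}(x\nu'-\psi)\,dv.$$
For $\ell\le w$ the integrand is nonnegative. For $\ell>w$ the integral equals $\int_\ell^\infty e^{-v}\psi\,dv\ge0$. Thus $\beta\le x\nu$.

Set $B_q(s)=\mathbb E\sum_{i:q_i=q}\beta_q(s-\sigma_i)$. Then (4) follows by linearity. The intervals $[\sigma_i,\sigma_i+w_{q_i})$ are disjoint, so $\sum_qN_q(s)\le s$. ∎

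### Proof of Lemma 7

Form $X$ from $R(S)$ by adding at most one fresh answer, which is an answer to $i$ with probability $\theta u_ix_i$. Lemma 1(b) gives
$$V\le F+\theta\sum_iu_ix_im_i+\sum_jy_j\Big(m_j-\theta\sum_iu_ix_i\kappa_{ij}\Big).$$
Adding $i$ to $S$ raises $F$ by $r_im_i$ and lowers $m_j$ by $r_i\kappa_{ij}$. Hence
$$\mathcal L\Phi=\theta\sum_iu_ik_im_i+\theta\sum_{i,j}u_ik_iB_j\kappa_{ij}.$$
Combining these and applying (4),
$$\begin{aligned}
V-\Phi+\partial_s\Phi+\mathcal L\Phi
&\le\theta\bar I+\sum_j(y_j+B_j-B_j')m_j+\theta\sum_{i,j}u_i\kappa_{ij}(B_jk_i-y_jx_i)\\
&\le\theta\bar I+\sum_jN_j\Big[I_j+\theta\sum_iu_i\kappa_{ij}(x_jk_i-x_ik_j)\Big]\\
&=\theta\bar I+\sum_jN_j\big[\bar I+(Au)_j\big]\\
&\le(\theta+s)\bar I+s\epsilon'. \qquad ∎
\end{aligned}$$

### Proof of Theorem 3

First take $L=\infty$. Suppose $u(S,s)$ is piecewise constant in $s$ and satisfies $Au\le\epsilon'$.

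For the analysis, let the customer read each question as it is appended. Her exit rate is $\sum_i(\theta u_i/h_i)h_i=\theta$ in every state. So she survives to time $s$ with probability $e^{-t(s)}$. Conditional on survival, the multiset $S_s$ is a Markov chain with generator $\mathcal L$ and bounded rates. The algorithm never sees her answers, so given $S_s$ they are distributed as $R(S_s)$.

Appending $i$ gains $p_im_i$ in expectation. With expectations on the right taken under this chain, (3) gives
$$\mathbb E f(Q)=\int_0^\infty e^{-t}\theta\;\mathbb E\bar I\,ds=\rho\int_0^\infty e^{-s}(s+\theta)\,\mathbb E\bar I\,ds.$$
By Dynkin's formula,
$$\frac{d}{ds}\Big(e^{-s}\,\mathbb E\,\Phi(s,S_s)\Big)=e^{-s}\,\mathbb E[-\Phi+\partial_s\Phi+\mathcal L\Phi].$$
The quantity being differentiated vanishes at $0$ and at $\infty$, because $F$ and $m_j$ are bounded. Integrating Lemma 7 against $e^{-s}$ and using Lemma 1(a) gives $\mathbb E f(Q)\ge\rho(f(\pi)-\epsilon')$ for every policy $\pi$.

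For the implementation, let $C=\mathrm{OPT}/\min_qh_q$. Every $I_i$ and every $\kappa_{ij}x_ik_j$ lies in $[0,C]$. There are three sources of error.

- *Stopping.* Stopping at $L$ loses at most $Ce^{-t(L)}\le C(L+2)e^{-L}$. So a logarithmic $L$ suffices, and the expected list length is at most $L/\min_qh_q$.
- *Time steps.* We have $|\theta'|\le3$. It therefore suffices to recompute $u$ after each addition and on a polynomially fine grid. Backward integration of the equation in Lemma 5 is contractive and gives $\theta$ to inverse-polynomial accuracy. The resulting rate errors change the law of the list negligibly.
- *Sampling.* Estimate $A$ by sampling $R(S)$ and averaging exactly over the fresh answers. The samples lie in $[-2C,2C]$. With polynomially many samples per estimate, Hoeffding's inequality and a union bound make all estimates used accurate to $\epsilon\,\mathrm{OPT}$, except with probability $\epsilon\min_qh_q$.

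The total loss is $O(\epsilon)\mathrm{OPT}$. Rescale $\epsilon$. ∎

### Proof of Theorem 4

Let
$$\lambda(s)=\exp\Big(-\int_0^s\frac{dv}{v+\delta(v)}\Big),\qquad W=\int_0^\infty e^{-s}\lambda(s)\,ds.$$
Fix small $\Delta,p>0$, and put $p'=-\ln(1-p)$ and $w=\Delta p'$. Question $j\le n$ covers its own attribute, of weight $\Delta\lambda(j\Delta)$. Each copy is answered with probability $p$. Independently, the customer continues with probability $e^{-w}$.

*The policy.* Repeat each question until it is answered, in the order $1,\dots,n$. By Jensen's inequality, attribute $j$ is obtained with probability at least $e^{-wj/p}$. Finite truncations of this policy approach its value. As $p,\Delta\to0$ and $n\Delta\to\infty$, we get $\mathrm{OPT}\ge W-o(1)$.

*Any list.* Define
$$P(\lambda,\Lambda)=\max_{v\ge0}\,[\lambda(1-e^{-v})-\Lambda v].$$
This equals $\lambda-\Lambda-\Lambda\ln(\lambda/\Lambda)$ for $\lambda\ge\Lambda$, and zero otherwise.

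The customer reads at most $\lceil T/w\rceil$ questions, where $T$ is a unit exponential independent of her answers. Write $T=t(s)$. If the prefix she reads has $n_j$ copies of $j$, put $v_j=p'n_j$. Then $\Delta\sum_jv_j\le t(s)+w$, and her expected utility is
$$\sum_j\Delta\lambda(j\Delta)(1-e^{-v_j})\le\lambda(s)\big(t(s)+w\big)+\int_0^sP(\lambda(\sigma),\lambda(s))\,d\sigma. \tag{8}$$
Here we used that $\lambda$ decreases and that $P$ is nondecreasing in its first argument.

By Fubini, $\int_0^s\ln(\lambda(\sigma)/\lambda(s))\,d\sigma=t(s)$. So (8) is at most $w+H(s)$, where
$$H(s)=\int_0^s(\lambda(\sigma)-\lambda(s))\,d\sigma,\qquad H'=\theta\lambda.$$
Averaging over $T$ and using (3), every list satisfies
$$f(Q)-w\le\int_0^\infty e^{-t}\theta\lambda\,ds=\rho\int_0^\infty e^{-s}(s+\theta)\lambda\,ds=-\rho\int_0^\infty s\,(e^{-s}\lambda)'\,ds=\rho W. \qquad ∎$$

### Proof of Theorem 5

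Use the profiles of Lemma 6. Let $\hat G(y)$ be the expected utility of $\mathrm{Poisson}(y_q)$ independent answers to each $q$. Its gradient is the vector of expected marginals of fresh answers, and is nonincreasing.

Lemma 1(b) gives $V\le\hat G(vy)+\frac d{dv}\hat G(vy)$ for $v\ge0$. Hence $\hat G(vy(s))\ge(1-e^{-v})V(s)$.

Fix $v=1-\gamma$, with $\gamma=\sqrt{(\ln b)/b}$. Generate copies of $q$ by a Poisson process of rate $vN_q'/h_q$, and list them in time order. The customer survives to $s$ with probability at least $e^{-s}$. Conditional on survival, her answer counts are independent Poisson variables with means $\zeta_q=vk_qN_q\le vy_q$. With $D=\nabla\hat G(\zeta)$, the list has value at least
$$\int_0^\infty e^{-s}\sum_qv(k_q+x_q)N_q'D_q\,ds.$$

As in Lemma 4, $\int e^{-s}\hat G(vy)\le\int e^{-s}\langle\zeta'-\zeta+vy,D\rangle$. By (4), the displayed value minus this upper bound is
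$$v\sum_q\int_0^\infty\big(e^{-s}(x_qN_q-B_q)\big)'D_q\,ds.$$
This is nonnegative by integration by parts. So the list is worth at least $(1-e^{-v})f(\pi)\ge(1-\gamma)(1-1/e)f(\pi)$.

Conditional on survival, the number of questions read is Poisson with mean $v\sum_qc_qN_q/h_q\le(1-\gamma)b$. The last step of Lemma 4 shows that truncation to $b$ questions keeps a fraction $1-b^{-1/2}$ of the value. The lower bound in Theorem 2 holds unchanged with unlimited copies. ∎

### Proof of Theorem 6

Use $\lambda$, $W$ and $P$ from the proof of Theorem 4. Take large integers $J,K$, and put $p'=(\ln2)/J$ and $w=p'\Delta/(4K)$. Every question has continuation probability $e^{-w}$, independently of answering.

Block $j\le n$ has $2K$ light attributes of weight $\Delta\lambda(j\Delta)/(4K)$, and $K$ heavy attributes of twice that weight. It has two kinds of questions.

- Each light attribute has $J$ private questions, answered with probability $1-e^{-p'}$.
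- Each light–heavy pair in the block has a large finite number of questions covering both, answered with probability $1-e^{-p'/3}$.

*The policy.* Process the blocks in order. For each light attribute, ask private questions until one is answered or none remain. The number left uncovered is $\mathrm{Bin}(2K,1/2)$. Match as many of these as possible to distinct heavy attributes. For each matched pair, ask until a question is answered.

On the surviving run, this covers an expected $1-O(K^{-1/2})$ fraction of the block's weight. Its expected duration is at most
$$w\Big(\frac K{1-e^{-p'}}+\frac K{1-e^{-p'/3}}\Big)\longrightarrow\Delta\qquad(J\to\infty).$$
As before, Jensen's inequality gives $\mathrm{OPT}\ge W-o(1)$.

*Any list.* Fix a set of questions from block $j$. Let $v_1$ and $v_2$ be the averages of $-\ln\Pr[\text{uncovered}]$ over its light and heavy attributes. The set has duration exactly $\Delta(v_1+v_2)/2$. By concavity, its expected utility is at most
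$$\tfrac12\Delta\lambda(j\Delta)\sum_{i=1}^2(1-e^{-v_i}).$$
The limited supply of private questions forces $v_1\le\ln2+v_2/2$. Hence (8) holds with $P$ replaced by
$$\tilde P(\lambda,\Lambda)=\max\Big\{\tfrac12\sum_{i=1}^2\big[\lambda(1-e^{-v_i})-\Lambda v_i\big]:\ v\ge0,\ v_1\le\ln2+\tfrac12v_2\Big\}.$$

We have $\tilde P\le P$. The inequality is strict when $\lambda>4\Lambda$, because the unique unconstrained maximizer $v_1=v_2=\ln(\lambda/\Lambda)$ is then infeasible. Since $\lambda(s)\to0$, this happens on a set of pairs $(\sigma,s)$ of positive measure.

So every list has value at most $\rho W-\epsilon_0+w$, where $\epsilon_0>0$ does not depend on $\Delta$, $n$, $J$ or $K$. Letting $w\to0$ completes the proof. ∎
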